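# A Short Proof of the Bicriteria Approximation for k-Median with Non-Uniform Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuzhoy and Rabani showed that metric k-median with non-uniform capacities can be approximated within a factor of 40, using at most k facilities, if each facility may serve 50 times its capacity. We give a short, self-contained proof of a stronger statement. For every feasible instance, a deterministic polynomial-time algorithm opens at most k distinct facilities, exceeds capacities by a factor of at most 8, and pays at most 40 times the value of the standard linear programming relaxation.

The algorithm partitions the facilities into at most k groups, each of total fractional opening at most 4, and opens one facility in each group. The capacity constraints enter the analysis through a single averaging argument inside a group.

## 1 Introduction

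An instance of *capacitated k-median* consists of a set $C$ of clients, a set $F$ of facilities with non-negative integer capacities $u(i)$, a metric $d$ on $C\cup F$, and a positive integer $k$. A solution opens a set $F'\subseteq F$ of at most $k$ facilities and chooses an assignment $\varphi:C\to F'$ that sends at most $u(i)$ clients to each $i\in F'$. Its cost, which is to be minimized, is $\sum_{j\in C}d(j,\varphi(j))$. These are *hard* capacities. With *soft* capacities, several copies of a facility may be opened, each counting towards $k$.

Charikar, Guha, Tardos and Shmoys [2] gave a constant factor approximation for the uncapacitated problem, and extended it to uniform capacities with a constant factor violation of the capacities. Chuzhoy and Rabani [4] handled non-uniform capacities, with ratio 40 and violation 50. Their proof has three parts: a primal-dual algorithm for facility location, the Lagrangian argument of Jain and Vazirani [7], and a randomized merging of two solutions, analyzed by a variance estimate. Their algorithm may open several copies of a facility.

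Later work treats hard capacities and reduces the violation. For $0<\epsilon\le1$, Byrka, Fleszar, Rybicki and Spoerhase [1] obtain violation $3+\epsilon$ and ratio $144+540/\epsilon$. They round the standard relaxation through a sequence of increasingly restricted fractional solutions. Demirci and Li [6] obtain violation $1+\epsilon$ and ratio $O(\epsilon^{-5})$, using a configuration LP and three levels of clustering. Dai and Li [5] recently simplified that approach, with ratio $O(\epsilon^{-6})$ and loads at most $\lceil(1+\epsilon)u(i)\rceil$. They use the round-or-cut method, with cuts generated by dynamic programming on local instances. These algorithms have smaller violation than ours, but their stated bounds do not give the ratio 40.

We prove the theorem of [4] with ratio 40 and violation 8, for both hard and soft capacities (Theorem 7). The proof uses no outside results except that linear programs and integral minimum-cost flow problems can be solved in polynomial time. The idea is to measure a set of facilities by its total fractional opening, which we call its *volume*. However different their capacities are, the facilities in a set of bounded volume can hand all their load to one of them, at a constant factor loss in cost and capacity. It therefore suffices to cut $F$ into at most $k$ such sets, each attached to a center, so that the load is close to the centers on average. To do so we round the solution as if there were no capacities, but keep somewhat fewer centers than that rounding requires. The centers saved pay for cutting up the Voronoi cells of large volume.

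Most of the ingredients are known. Section 3 is the rounding of [2] with different parameters. It consists of filtering, which goes back to Lin and Vitter [9], followed by the deletion of cheap centers from one color class of a tree. Gathering the fractional load of a cluster of facilities at its center is due to Levi, Shmoys and Swamy [8], and is also used in [1, 5, 6]. Cutting uncapacitated clusters into pieces is a familiar way to meet uniform capacities with up to $2k$ facilities; see, for example, [3, Lemma 3.2]. What we add is to cut by volume, together with the count in Claim 4, which shows that $k$ pieces suffice. No load then has to be rerouted between groups.

## 2 Preliminaries

We assume that $C$ is non-empty and that the instance has a solution. Distinct points may be at distance zero. For a point $a$ and a set $A$, write $d(a,A)=\min_{b\in A}d(a,b)$. A *$(\beta,\gamma)$-approximation* is a polynomial-time algorithm that opens at most $k$ facilities, assigns at most $\gamma u(i)$ clients to each open facility $i$, and pays at most $\beta$ times the optimum under the original capacities.

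The standard relaxation is

$$
\begin{array}{lll}
\text{minimize} & \sum_{i\in F}\sum_{j\in C} d(i,j)x_{ij} & \\
\text{s.t.} & \sum_{i\in F}x_{ij}=1 & \forall j\in C\\
& \sum_{j\in C}x_{ij}\le u(i)y_i & \forall i\in F\\
& \sum_{i\in F}y_i\le k & \\
& 0\le x_{ij}\le y_i\le 1 & \forall i\in F,\ \forall j\in C.
\end{array}
$$

Fix an optimal solution $(x,y)$. Its value $z^*$ is at most the optimum with hard capacities. Let $c_j=\sum_i d(i,j)x_{ij}$ be the fractional cost of client $j$, so that $\sum_jc_j=z^*$. Let $\ell_i=\sum_jx_{ij}$ be the *load* of facility $i$, so that $\ell_i\le u(i)y_i$. For $G\subseteq F$ put $\ell(G)=\sum_{i\in G}\ell_i$ and $y(G)=\sum_{i\in G}y_i$. We call $y(G)$ the *volume* of $G$.

The algorithm has four phases. Ties are broken arbitrarily throughout.

## 3 Centers

The first two phases select a set $S\subseteq C$ of centers. They make no use of the capacities.

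**Phase 1.**

Start with $R=\emptyset$ and scan the clients in non-decreasing order of $c_j$. If some $v$ already in $R$ has $d(j,v)\le6c_j$, set $\sigma(j)=v$. Otherwise add $j$ to $R$ and set $\sigma(j)=j$. The members of $R$ are called *representatives*. By construction, every client $j$ satisfies

$$d(j,\sigma(j))\le6c_j\qquad\text{and}\qquad c_{\sigma(j)}\le c_j, \tag{1}$$

and distinct representatives satisfy $d(v,v')>6\max\{c_v,c_{v'}\}$. For $v\in R$ define

$$r_v=d(v,R\setminus\{v\}),\qquad p_v=\frac{6c_v}{r_v},\qquad B_v=\{i\in F\mid d(i,v)<r_v/2\}.$$

If $R=\{v\}$, take $r_v=\infty$, $p_v=0$ and $B_v=F$. In all cases $0\le p_v<1$. Put $P=\sum_{v\in R}p_v$.

**Claim 1.** Every facility in $B_v$ is strictly closer to $v$ than to any other representative, and $y(B_v)\ge1-p_v/3$. Consequently, $|R|\le k+P/3$.

**Proof:** If $i\in B_v$ and $v'\in R\setminus\{v\}$, then $d(i,v')\ge r_v-d(i,v)>d(i,v)$. In particular, the sets $B_v$ are disjoint. By Markov's inequality, $\sum_{i\notin B_v}x_{iv}\le2c_v/r_v=p_v/3$. Hence $y(B_v)\ge\sum_{i\in B_v}x_{iv}\ge1-p_v/3$. Summing over $v$ gives $k\ge|R|-P/3$. □

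**Phase 2.**

For $v\in R$, let $q_v=|\sigma^{-1}(v)|\,r_v$. This is the cost of moving the clients represented by $v$ from $v$ to the nearest other representative. Let $T$ consist of the $\lfloor P\rfloor$ representatives with the smallest values of $q_v$.

Compute a minimum spanning tree of $(R,d)$, and color its vertices with two colors so that adjacent vertices get different colors. This splits $T$ into two parts. Let $D$ be the larger part, and put $S=R\setminus D$. Since $|D|\le P<|R|$, the set $S$ is non-empty.

**Claim 2.** $\sum_{v\in T}q_v\le6z^*$.

**Proof:** We may assume that $T\neq\emptyset$, so that $|R|\ge2$ and all $q_v$ are finite. Let $\tau=\max_{v\in T}q_v$. Since $q_v\le\tau$ on $T$ and $q_v\ge\tau$ on $R\setminus T$,

$$\sum_{v\in R}p_vq_v-\sum_{v\in T}q_v=\sum_{v\in R\setminus T}p_vq_v-\sum_{v\in T}(1-p_v)q_v\ \ge\ \tau\,(P-|T|)\ \ge\ 0.$$

Moreover, $\sum_{v\in R}p_vq_v=6\sum_{j\in C}c_{\sigma(j)}\le6z^*$ by (1). □

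The next lemma bounds the number of centers and their average distance from the load.

**Lemma 3.** The set $S$ satisfies

$$|S|<k-\frac P6+\frac12\qquad\text{and}\qquad\sum_{i\in F}\ell_i\,d(i,S)\le13z^*.$$

**Proof:** We have $|D|\ge\lfloor P\rfloor/2>(P-1)/2$. Subtracting this from $|R|\le k+P/3$ gives the first bound.

Let $v\in D$, and let $w$ be a nearest other representative. The first edge of the tree path from $v$ to $w$ has length at most $d(v,w)=r_v$, as otherwise exchanging it for the edge $vw$ would give a lighter spanning tree. The other end of this edge differs from $v$ in color, so it belongs to $S$. Thus $d(v,S)\le r_v$ for all $v\in D$. By (1) and Claim 2,

$$\sum_{j\in C}d(j,S)\le\sum_{j\in C}d(j,\sigma(j))+\sum_{v\in D}q_v\le12z^*.$$

Therefore

$$\sum_{i\in F}\ell_i\,d(i,S)\le\sum_{i\in F}\sum_{j\in C}x_{ij}\bigl(d(i,j)+d(j,S)\bigr)=z^*+\sum_{j\in C}d(j,S)\le13z^*.\qquad\square$$

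## 4 k-Median

The last two phases turn the centers into open facilities.

**Phase 3.**

Attach each facility to a nearest center in $S$, and let $F_s$ be the set of facilities attached to $s$. By Claim 1, $B_s\subseteq F_s$. Cut each $F_s$ into *groups* as follows. Go through its facilities in any order and add each one to the current group, starting a new group whenever the addition would raise the volume above 4. As $y_i\le1$, the groups partition $F$ into non-empty sets of volume at most 4.

**Claim 4.** There are at most $k$ groups.

**Proof:** Let $g_s$ be the number of groups in $F_s$. We show that

$$3g_s\le y(F_s)+2+p_s/3. \tag{2}$$

If $g_s=1$, this follows from $y(F_s)\ge y(B_s)\ge1-p_s/3$. If $g_s\ge2$, then the last two groups together have volume more than 4. Each earlier group has volume more than 3, because the next facility, of volume at most 1, did not fit into it. So $y(F_s)>3(g_s-2)+4=3g_s-2$, and (2) holds again.

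Summing (2) over $S$ and applying Lemma 3,

$$3\sum_{s\in S}g_s\le k+2|S|+\frac P3<3k+1.$$

The number of groups is an integer, so it is at most $k$. □

**Phase 4.**

Consider a group $G\subseteq F_s$. Call a facility $i\in G$ *large* if $8u(i)\ge\ell(G)$. Open a large facility $f(G)$ that is closest to $s$.

**Claim 5.** Every group $G\subseteq F_s$ contains a large facility, and

$$\ell(G)\,d(s,f(G))\le2\sum_{i\in G}\ell_i\,d(i,s).$$

**Proof:** If $\ell(G)=0$, every facility of $G$ is large and the inequality is trivial. Suppose that $\ell(G)>0$. A facility $i\in G$ that is not large has $\ell_i\le u(i)y_i\le\ell(G)y_i/8$. Since $y(G)\le4$, these facilities carry a total load of at most $\ell(G)/2$. So the large facilities carry at least $\ell(G)/2$. In particular, a large facility exists. Each of them is at distance at least $d(s,f(G))$ from $s$, which gives the inequality. □

Finally, compute a cheapest assignment of the clients to the open facilities in which each open facility $i$ receives at most $8u(i)$ clients.

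**Lemma 6.** Such an assignment exists, can be found in polynomial time, and costs at most $40z^*$.

**Proof:** This is a minimum-cost flow problem with integer demands and capacities, so it suffices to exhibit a fractional assignment of cost at most $40z^*$. For each client $j$ and group $G$, send a fraction $\sum_{i\in G}x_{ij}$ of $j$ to $f(G)$. Every client is then fully assigned. The groups are disjoint, so the facilities $f(G)$ are distinct, and $f(G)$ receives exactly $\ell(G)\le8u(f(G))$.

For $i\in G\subseteq F_s$ we have $d(i,s)=d(i,S)$ and

$$d(j,f(G))\le d(j,i)+d(i,s)+d(s,f(G)).$$

Multiply by $x_{ij}$ and sum over all $i\in F$ and $j\in C$. The first term contributes $z^*$, and the second contributes $\sum_i\ell_i\,d(i,S)$. By Claim 5, the third contributes at most $2\sum_i\ell_i\,d(i,S)$. By Lemma 3, the total is at most $z^*+3\cdot13z^*=40z^*$. □

All four phases are deterministic and run in polynomial time. Claim 4 and Lemma 6 therefore give a $(40,8)$-approximation for hard capacities. For soft capacities, replace each facility by $\min\{k,|C|\}$ copies at the same location. Some optimal soft solution opens no more copies than this, so the resulting hard instance has the same optimum, and any set of facilities opened in it is a valid choice of copies. This proves the following theorem, which contains the $(40,50)$-approximation of [4, Theorem 12].

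**Theorem 7.** There is a deterministic $(40,8)$-approximation for feasible instances of the metric capacitated k-median problem with arbitrary non-negative integer capacities, whether hard or soft.
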